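\documentclass[11pt]{article}
\title{A Short Proof of Clustering Consistency for the $k$-means}
\author{Claude}
\date{Autonomous unpublished manuscript}
\usepackage{mathrsfs}
\usepackage{amsfonts}
\usepackage{amsmath}
\usepackage{bm}
\def\qed{\hfill$\diamondsuit$}
\newtheorem{defn}{Definition}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\begin{document}
\maketitle

\begin{abstract}
A $k$-means method is clustering consistent if it recovers the true partition with probability tending to one. Zhang (2022) gave conditions for this property in Gaussian mixture models. We prove the result in three short paragraphs, with the same separation constant, using Markov's inequality, the triangle inequality, and the convexity of a ball. One argument covers the initialization, every iteration, every dimension, and unequal covariance matrices. We also find that the printed condition on the dimension admits an exceptional case, which the original proof tacitly excludes. A counterexample shows that the statement is false in that case.
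\end{abstract}

\section{Introduction}
\label{sec:introduction}

The $k$-means divides observations ${\bm x}_1,\dots,{\bm x}_n\in\mathbb{R}^p$ into $k$ non-empty clusters. It is usually computed by Lloyd's iteration~\cite{lloyd1982}, which assigns each observation to the nearest of $k$ centroids and then replaces each centroid by the average of its observations. Neither step increases the sum of squares (SSQ) of the distances from the observations to their centroids. The outcome depends on the initial centroids, and a basic question is when it agrees with the partition that generated the data.

Zhang~\cite{zhang2022} studied this question for Gaussian mixtures. Let $d$ be the least distance between the component means and $\lambda_{\max}$ the largest eigenvalue among the component covariance matrices. The main result of~\cite{zhang2022} asserts exact recovery, with probability tending to one, if $\liminf d^2/(32\lambda_{\max}\log n)>1$ and a condition on $p$ holds. It comes in three versions. Theorem~1 there treats spherical components with one initial centroid from each cluster. Theorem~3 treats spherical components with the max-min initialization, and Theorem~4 extends this to general covariance matrices.

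This article makes two contributions. The first is a single short proof of all three versions, under a weaker requirement on the dimension than the original proof uses. The second is a correction. Read literally, the printed condition on $p$ also admits $d^2/(p\lambda_{\max})\to1$. The original proof does not apply there, and we show that all three versions can fail there. We prove them for every sequence of models in which $1$ is not a limit point of this ratio. The counterexample plays no part in that proof.

Section~\ref{sec:related work} reviews earlier arguments. Section~\ref{sec:main result} states the results, Section~\ref{sec:extension} notes what else the argument covers, and Section~\ref{sec:discussion} concludes. The Appendix contains the proofs.

\section{Related Work}
\label{sec:related work}

The geometry that we use is not new. In 1973, Dunn~\cite{dunn1973} studied partitions in which every within-cluster distance is smaller than every between-cluster distance. In 1985, Gonzalez~\cite{gonzalez1985} analyzed the max-min rule, also called the farthest-first traversal. In 2006, Hathaway, Bezdek, and Huband~\cite{hathaway2006} showed that this rule identifies Dunn's partitions. In 2017, K{\l}opotek and K{\l}opotek~\cite{klopotek2017} studied the $k$-means started with one centroid in each cluster, for clusters contained in balls whose centers are at least four radii apart. Little, Xie, and Sun~\cite{little2019} noted that the max-min rule followed by Lloyd's iteration is exact when between-cluster distances exceed twice the within-cluster distances. For balls, this asks for six radii and would give the constant $72$ in place of $32$.

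The closest argument known to us appeared in 2026. Zhao, Zhuang, and Feng~\cite{zhao2026} proved clustering consistency for a spatial-median method with the max-min initialization and an estimated metric. The proof presented by Feng~\cite[Section 7.6.5]{feng2026} works on an event where all errors have norm at most $a_n<d/4$. It checks the initialization and the assignment by separate distance estimates, and it keeps the centers in the convex hulls of the clusters. Our proof follows the same plan. It uses the radius $d/4$ from the outset, so no radius $a_n$ has to be found, and it derives the initialization and the assignment from one equivalence. The probability estimate is Chernoff's exponential form of Markov's inequality~\cite{chernoff1952}, with a parameter that need not be optimized.

The proof in~\cite{zhang2022} makes one probability calculation for the first assignment and another for the initialization. Each uses Inglot's chi-square inequality~\cite{inglot2010} when $p\ge2$ and normal tail asymptotics when $p=1$, and both are then adapted to general covariance matrices. The calculations treat the squared error of an initial centroid as a scaled chi-square variable, which needs justification when the centroid is selected from the data. Our proof needs neither these tail results nor the distribution of any centroid.

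In other regimes, Lu and Zhou~\cite{lu2016} gave error rates for Lloyd's iteration in sub-Gaussian mixtures, and Lederman et al.~\cite{lederman2026} showed that almost every partition can be a fixed point when the noise and the dimension are large. Our counterexample has dimension of order $\log n$ and rests on unequal cluster sizes.

\section{Main Result}
\label{sec:main result}

\subsection{Gaussian Mixture Models}

Let $k\ge2$. The labels $z_1,\dots,z_n\in\{1,\dots,k\}$ are drawn independently with probabilities $\pi_1,\dots,\pi_k$. Given the labels, the observations are independent, with ${\bm x}_i\sim{\cal N}({\bm\mu}_{z_i},{\bm\Sigma}_{z_i})$. All parameters, including $k$, $p$, and the weights, may depend on $n$. We write
$$
d=\min_{r\ne r'}\|{\bm\mu}_r-{\bm\mu}_{r'}\|>0,\qquad
s={d^2\over32\lambda_{\max}},\qquad
\rho={d^2\over p\lambda_{\max}},
$$
where $\lambda_{\max}>0$ is the largest eigenvalue occurring in ${\bm\Sigma}_1,\dots,{\bm\Sigma}_k$. In the spherical model ${\bm\Sigma}_r=\sigma^2{\bf I}$, it equals $\sigma^2$.

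The true partition consists of the sets $\{i:z_i=r\}$. As in~\cite{zhang2022}, the cells of a partition must be non-empty, so it is understood that all $k$ labels occur with probability tending to one. This is automatic when $k$ and the positive weights are fixed.

\subsection{Clustering Consistency}

\begin{defn}[Zhang~\cite{zhang2022}]
A method is clustering consistent if the probability that its output is the true partition, up to the order of the cells, tends to one as $n\to\infty$.
\end{defn}

We start Lloyd's iteration in either of two ways.
\begin{itemize}
\item[(i)] The initial centroids are $k$ observations with different labels. Their choice may depend on the data in any way.
\item[(ii)] The initial centroids follow the max-min rule. The first is an observation drawn uniformly at random. Each later one is an observation maximizing $D({\bm x})$, the distance from ${\bm x}$ to the nearest centroid already chosen. This gives Algorithm~1 of~\cite{zhang2022}.
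\end{itemize}

\begin{thm}
\label{thm:main}
Fix the labels, with each of $1,\dots,k$ occurring, and let $0<\theta<1$. Outside an event of probability at most
\begin{equation}
\label{eq:bound}
n(1-\theta)^{-p/2}e^{-\theta s},
\end{equation}
every iteration of the $k$-means started by {\rm(i)} or {\rm(ii)} produces the true partition. In particular, both methods are clustering consistent if $\liminf_{n\to\infty}s/\log n>1$ and $p=o(s)$.
\end{thm}

The bound does not involve $k$ or the cluster sizes, so it allows many clusters as well as clusters with one observation. If $p$ is bounded, then $p=o(s)$ follows from the separation condition.

\subsection{The Condition on the Dimension}

In our notation, Conditions (c) and (d) of~\cite{zhang2022}, and their counterparts for general covariance matrices, are
$$
{\rm(c)}\quad\liminf_{n\to\infty}{s\over\log n}>1,
\qquad\qquad
{\rm(d)}\quad\lim_{n\to\infty}{p\log\rho\over\log n}=0.
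$$
Condition (d) can hold because $p$ is small, but also because $\log\rho$ is close to zero. Removing the second possibility gives Theorems~1, 3, and~4 of~\cite{zhang2022}.

\begin{cor}
\label{cor:zhang}
If {\rm(c)} and {\rm(d)} hold and $1$ is not a limit point of $\rho$, then the $k$-means started by {\rm(i)} or {\rm(ii)} is clustering consistent.
\end{cor}

The proviso on $\rho$ is already implicit in the original proof. That proof applies Inglot's inequality in a form requiring $d^2/(16\lambda_{\max})\ge p-2$, which together with (c) forces $\rho>5$ for all large $n$. Theorem~\ref{thm:main} also covers dimensions that (d) rules out, such as $p=n$ with $s=n^2$. The next theorem shows that the proviso cannot be dropped.

\begin{thm}
\label{thm:counterexample}
There is a sequence of spherical models with $k=3$, $\sigma=1$, and $\rho=1$ that satisfies {\rm(c)} and {\rm(d)} and has the following property. With probability tending to one, the max-min rule selects one observation from each of the three clusters, yet no iteration of the $k$-means produces the true partition.
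\end{thm}

The start in this example is of both types (i) and (ii), so it contradicts the literal form of all three theorems. Its weights are unbalanced, which~\cite{zhang2022} expressly permits, and all three cluster sizes tend to infinity.

\section{Extension}
\label{sec:extension}

The proof of Theorem~\ref{thm:main} does not use the independence of the observations. It uses normality only through an exponential moment, so~\eqref{eq:bound} holds for any errors satisfying
$$
{\rm E}\exp\left\{{\theta\|{\bm x}_i-{\bm\mu}_{z_i}\|^2\over2\lambda_{\max}}\right\}\le(1-\theta)^{-p/2}
$$
given the labels. The first centroid in (ii) may be any observation, and ties may be broken in any way. As in~\cite{feng2026}, the average may be replaced by any point in the convex hull of the cell, such as a medoid or a spatial median.

\section{Discussion}
\label{sec:discussion}

The proof explains the constant $32=4^2\cdot2$. Balls of equal radius whose centers are four radii apart can be told apart by distances alone, and in low dimension the largest of $n$ spherical Gaussian errors has norm about $\sigma(2\log n)^{1/2}$. When $\rho\to1$, a typical spherical error has norm about $d$, so the clusters no longer fit in such balls. Theorem~\ref{thm:counterexample} rules out a general consistency theorem under (c) in that case. We do not decide whether further assumptions, such as fixed weights in the spherical model, would restore it.

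\appendix
\section{Proofs}

{\bf Proof of Theorem~\ref{thm:main}.} For ${\bm g}\sim{\cal N}({\bm 0},{\bf I}_p)$, the Gaussian integral gives ${\rm E}e^{\theta\|{\bm g}\|^2/2}=(1-\theta)^{-p/2}$. By Markov's inequality,
\begin{equation}
\label{eq:markov}
{\rm Pr}(\|{\bm g}\|^2\ge2t)\le(1-\theta)^{-p/2}e^{-\theta t}.
\end{equation}
Let $B_r$ be the open ball with center ${\bm\mu}_r$ and radius $d/4$. An observation with label $r$ has the form ${\bm\mu}_r+{\bm\Sigma}_r^{1/2}{\bm g}$, so it can miss $B_r$ only if $\|{\bm g}\|^2\ge2s$. Thus, outside an event of probability at most~\eqref{eq:bound}, every observation lies in its own ball. Assume that this is so.

By the triangle inequality,
\begin{equation}
\label{eq:same ball}
\mbox{two points of $B_1\cup\dots\cup B_k$ share a ball}\iff\mbox{their distance is less than $d/2$.}
\end{equation}
While the max-min rule has chosen fewer than $k$ centroids, some ball contains none, and the observations in it have $D\ge d/2$. The maximizer of $D$ therefore lies in a ball not yet used. Hence (ii), like (i), puts one centroid in each ball. Whenever each ball contains one centroid, \eqref{eq:same ball} shows that every observation is assigned to the centroid in its own ball, which gives the true partition. Since balls are convex, each again contains one centroid after averaging. So every iteration produces the true partition.

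For the last assertion, fix $\theta$ with $\limsup(\log n)/s<\theta<1$. Since $p=o(s)$ and $s\to\infty$, the bound~\eqref{eq:bound} equals $\exp\{-s[\theta-(\log n)/s-o(1)]\}$, which tends to zero and does not depend on the labels. \qed

\bigskip\noindent
{\bf Proof of Corollary~\ref{cor:zhang}.} For large $n$, $|\log\rho|$ is bounded away from zero. Thus (d) gives $p=o(\log n)$, and then (c) gives $p=o(s)$. \qed

\bigskip\noindent
{\bf Proof of Theorem~\ref{thm:counterexample}.} We arrange that the first iteration produces a smaller SSQ than the true partition has. We write w.h.p.\ for ``with probability tending to one.''

{\it The model.} Fix $u<1/4$ so close to $1/4$ that
$$
q=(1+u)^2+2>{7\over2},\qquad\gamma={(1-u^2)^2\over4u^2q}<1.
$$
This is possible because $q=57/16$ and $\gamma=75/76$ at $u=1/4$. Take $\sigma=1$ and $p=d^2=\lceil2u^{-2}\log n\rceil$. Then $s/\log n\to1/(16u^2)>1$ and $\rho=1$, so (c) and (d) hold. With ${\bm e}$ the first coordinate vector, let
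$$
({\bm\mu}_1,{\bm\mu}_2,{\bm\mu}_3)=({\bm0},\,d{\bm e},\,L{\bm e}),\qquad
(\pi_1,\pi_2,\pi_3)=\left({1\over d},\,{d\over n},\,1-{1\over d}-{d\over n}\right),
$$
where $L=L_n\ge2d$ is chosen below. The cluster sizes satisfy $n_r=(1+o_P(1))n\pi_r$.

{\it Distances.} The difference of two observations in one cluster is distributed as $\sqrt2\,{\bm g}$. Apply~\eqref{eq:markov} with $\theta=1/2$ and $t=7p/8$, and note that $n^2\le e^{p/16}$. The probability that some squared distance within a cluster reaches $7p/2$ is at most
$$
n^22^{p/2}e^{-7p/16}\le(2e^{-3/4})^{p/2}\to0.
$$

Let ${\bm a}$ be the observation in cluster 1 with the least first coordinate. That coordinate is the minimum of $n_1=n^{1+o_P(1)}$ standard normal variables, so $a_1=-(u+o_P(1))d$. The other coordinates of ${\bm a}$ are independent standard normal variables, so $\|{\bm a}\|^2=(1+u^2+o_P(1))p$. Given the labels, cluster 2 is independent of ${\bm a}$. Uniformly over its observations ${\bm y}$,
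\begin{equation}
\label{eq:cluster two}
y_1/d=1+o_P(1),\qquad\|{\bm y}\|^2/p=2+o_P(1),\qquad\|{\bm y}-{\bm a}\|^2/p=q+o_P(1).
\end{equation}
Indeed, given ${\bm a}$ and the labels, these three quantities have means $1$, $2$, and $q+o_P(1)$ and variances $O_P(1/p)$. Since $n_2=o_P(p)$, Chebyshev's inequality and a union bound give~\eqref{eq:cluster two}. Let ${\bm b}$ be the observation in cluster 2 farthest from ${\bm a}$.

{\it The initial centroids.} The first centroid ${\bm w}$ lies in cluster 3 w.h.p. Hold $n$, the labels, the errors, and the index of ${\bm w}$ fixed, and let $L\to\infty$. For ${\bm x}$ in clusters 1 and 2, we have $\|{\bm x}-{\bm w}\|^2=\|{\bm w}\|^2-2Lx_1+O(1)$. We may therefore choose a deterministic $L_n$ so large that two things hold w.h.p. First, the observation farthest from ${\bm w}$ is the one with the least first coordinate in clusters 1 and 2, which is ${\bm a}$ by~\eqref{eq:cluster two}. Second, all distances between cluster 3 and the other clusters exceed all remaining distances between observations.

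The second centroid is then ${\bm a}$. At the next step, w.h.p.\ $D^2<7p/2$ on clusters 1 and 3, whereas $D({\bm y})^2=\|{\bm y}-{\bm a}\|^2>7p/2$ on cluster 2. So the third centroid is ${\bm b}$, and the three centroids have different labels.

{\it The first assignment.} The cell of ${\bm w}$ is cluster 3. The cell $S$ of ${\bm b}$ consists, almost surely, of the observations of clusters 1 and 2 in the half-space $H=\{{\bm x}:\|{\bm x}-{\bm b}\|<\|{\bm x}-{\bm a}\|\}$. By~\eqref{eq:cluster two}, w.h.p.\ the origin lies outside $H$, at distance
$$
h={\|{\bm b}\|^2-\|{\bm a}\|^2\over2\|{\bm b}-{\bm a}\|}=\{(2\gamma+o_P(1))\log n\}^{1/2}.
$$
Condition on the labels, on cluster 2, and on the index and value of ${\bm a}$. This determines $H$. The other $n_1-1$ observations of cluster 1 are then independent standard normal vectors, each conditioned to have first coordinate above $a_1$. With $\Phi$ the standard normal distribution function, each falls in $H$ with probability at least
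$$
\Phi(-h)-\Phi(a_1)=n^{-\gamma+o_P(1)}-n^{-1+o_P(1)}=n^{-\gamma+o_P(1)}.
$$
The number that do so is binomial with mean at least $n^{1-\gamma+o_P(1)}$. Hence $|S|\ge n^{(1-\gamma)/2}$ w.h.p.

{\it The sum of squares.} When each cell $C$ has its average $\bar{\bm x}_C$ as centroid,
$$
SSQ=\sum_{i=1}^n\|{\bm x}_i\|^2-\sum_C|C|\,\|\bar{\bm x}_C\|^2.
$$
Compare the last sum for the first partition and for the true partition. Cluster 3 contributes equally to both. Since $\bar{\bm x}_S\in H$, the cell $S$ contributes at least $|S|h^2\ge n^{(1-\gamma)/2}$ w.h.p. The contribution of the true clusters 1 and 2 has mean $2p+n_2d^2$ given the labels, so it is $O_P(\log^{3/2}n)$. Thus w.h.p.\ the SSQ after the first iteration is strictly below that of the true partition. Since the SSQ never increases, no iteration produces the true partition. \qed

\end{document}
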